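# Entrywise Accurate Overlapping Group Lasso Proximal Steps in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal operator of the overlapping group Lasso is usually computed by solving a smooth dual problem until the duality gap is small. Its nonzero entries can be exponentially small, so a small gap does not determine which groups are zero. We give a deterministic algorithm with an entrywise guarantee. For arbitrary overlaps and arbitrary real data of size $N$, it uses $N^{1+o(1)}$ arithmetic operations. It returns exact primal and dual solutions for an input whose entries each differ from the given ones by a relative error of at most $N^{-c}$, for any fixed $c$. It therefore identifies all zero groups unless the regularization parameter is within relative distance $N^{-c}$ of a value at which the support changes. Under a mild bound on the range of the data, it also computes every entry to inverse-polynomial relative accuracy for all but an inverse-polynomial fraction of the parameter values.

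## 1 Introduction

The group Lasso [18] selects predefined groups of features. In many applications the groups overlap, and the penalty then sets a union of groups to zero [9]. Proximal gradient methods for this model evaluate the proximal operator of the penalty at every iteration. That evaluation determines both the next iterate and its sparsity pattern.

For tree-structured groups the operator can be computed in one pass [10], and for $\ell_\infty$ group norms it reduces to network flow [14]. For general Euclidean groups, Liu and Ye [13] (see also [17]) proved that the dual problem is smooth, with a gradient that is Lipschitz with constant $g^2$, where $g$ is the number of groups. Accelerated gradient descent then gives dual error $O(1/k^2)$ after $k$ passes. The constant can be reduced to the maximum overlap, as in [5]. Interior point methods depend only logarithmically on the accuracy; see [6]. Sums of convex functions of two variables, a class containing the reformulation in Section 3.2, are treated in [16].

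To our knowledge, all earlier running-time bounds for general overlaps concern the objective value or the Euclidean error. Zero groups are handled separately, by sufficient conditions [2, 12, 13] or by identification after sufficiently many iterations [7]. Faster convergence of the objective does not close this gap. In the example of Section 3.1, even a method that reaches duality gap $\delta$ in time $N\log(1/\delta)$ needs quadratic time to reach the scale of the smallest nonzero entry.

In this paper, we replace the smooth dual method by an algorithm that is accurate in every entry. The main contributions are: (1) we compute, in $N^{1+o(1)}$ operations, primal and dual solutions with zero duality gap for an entrywise relative perturbation of the input; (2) the bound does not depend on the overlap or on the magnitudes of the data, and needs no nondegeneracy assumption; and (3) we deduce exact identification of the zero groups, and entrywise relative accuracy, outside a small set of regularization parameters.

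Several ingredients are borrowed. The variational form of the group norm is standard [1, 9], and reducing a homogeneous potential goes back to Karmarkar [11]. Updating along the cuts of a dynamic tree sparsifier, with lazily refreshed gradients, is due to van den Brand et al. [3], whose data structure we use. Fixing the large entries first is an idea from entrywise solvers for diagonally dominant linear systems [8]. Our contribution is a single potential that pays for all the scales of the nonlinear problem together, and a proof that the fixed entries remain accurate.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is a vector of ones, and vector inequalities are entrywise. The groups are $G_1,\dots,G_g\subseteq\{1,\dots,p\}$, and $N=p+\sum_i|G_i|$. We write $r(S)=\sum_{v\in S}r_v$. An operation is an exact real $+,-,\times,\div,\sqrt{\ }$ or comparison, or a standard word operation.

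## 2 The Overlapping Group Lasso

The penalty is $\lambda_1\|x\|_1+\lambda\sum_iw_i\|x_{G_i}\|$, with $\lambda_1\ge0$ and $\lambda,w_i>0$. By [13, Lemma 1 and Theorem 1], its proximal operator at $v$ is $\mathrm{sgn}(v)\odot\pi_\lambda(u)$, where $u=\max(|v|-\lambda_1,0)$ and
$$\pi_\lambda(u)=\arg\min_x\Big\{h(x)\equiv\tfrac12\|x-u\|^2+\lambda\sum_iw_i\|x_{G_i}\|\Big\}.$$
Coordinates with $u_j=0$ vanish and can be deleted. We therefore assume that $u>0$ and that the groups are nonempty.

Let $\Omega$ be the set of $p\times g$ matrices whose $i$-th column $Y^i$ is supported on $G_i$ and has norm at most $\lambda w_i$. The smooth dual of [13] minimizes
$$\omega(Y)=-\min_{x\ge0}\psi(x,Y),\qquad \psi(x,Y)=\tfrac12\|x-u\|^2+\langle x,Y\mathbf 1\rangle$$
over $\Omega$. A pair $x\ge0$, $Y\in\Omega$ is optimal, with zero duality gap, if
$$x+Y\mathbf 1=u,\qquad Y^i_{G_i}=\lambda w_i\,x_{G_i}/\|x_{G_i}\|\ \text{ whenever }x_{G_i}\ne0.\tag{1}$$

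**Theorem 1.** *Fix $c>0$. There is a deterministic algorithm that, for any instance and any $\epsilon\in[N^{-c},1/2]$, uses $N^{1+o(1)}$ operations and returns $x\ge0$, $Y\in\Omega$ and $\tilde u$ such that*
$$|\tilde u_j-u_j|\le\epsilon u_j\quad\text{for every }j,$$
*and (1) holds exactly with $\tilde u$ in place of $u$. In particular, $x=\pi_\lambda(\tilde u)$. For the original input, the duality gap satisfies $h(x)+\omega(Y)\le\epsilon^2\|u\|^2/2$.*

## 3 The Proximal Operator and Its Entrywise Computation

### 3.1 Key Properties of the Proximal Operator

An entrywise perturbation of the input gives entrywise bounds on the output, by the usual lattice argument [15].

**Lemma 1.** *If $0\le u\le u'$, then $\pi_\lambda(u)\le\pi_\lambda(u')$.*

*Proof.* Let $x,x'\ge0$ be the two solutions and $h,h'$ the two objectives. On any group, the squared norms of $x\wedge x'$ and $x\vee x'$ have the same sum as those of $x$ and $x'$, and are at least as far apart. By concavity of the square root, the sum of the two norms does not increase. Hence
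$$h(x\wedge x')+h'(x\vee x')\le h(x)+h'(x')-\langle u'-u,\max(x-x',0)\rangle.$$
Uniqueness of the minimizer gives $x\wedge x'=x$. $\square$

Nonzero entries can be tiny even for well-scaled data. Take $G_j=\{j,j+1\}$ for $j<p$, $\lambda w_j=1$, and $u=(2,\frac54,\dots,\frac54,\frac14)$. A first zero entry would violate (1), so the solution is positive. This remains true if $u$ is perturbed by 10%.

Put $q_j=x_j/\|x_{G_{j-1}}\|$. Then (1) gives $q_p\le\frac14$, and $q_j\le\frac54-\sqrt{1-q_{j+1}^2}$ for $1<j<p$. By induction $q_j\le\frac25$, so $x_j\le x_{j-1}/2$. Setting $x_p$ to zero thus changes the objective by only $2^{-\Omega(p)}$.

### 3.2 Reformulation as a Homogeneous Problem on a Network

Absorb $\lambda$ into the weights, and rescale so that $\max_ju_j=1$. Form a network whose nodes are the features, the groups and a root $0$. It has $N$ arcs $e=(j,i)$, each with a feature $j$ as its *tail*:

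- an arc to each group $i$ containing $j$, with $a_e=w_i^2/(4u_j^2)$;
- an arc to the root, with $a_e=1/(2u_j^2)\ge1/2$.

For positive node values $\sigma$, put
$$y_e=\sigma_j/\sigma_i,\qquad f_e=a_e\sigma_j^2/\sigma_i.$$
Let $c_j=-1$ for features and $c_i=1$ for groups. If $\sigma_0=1$ and $\sigma_j=u_jx_j$, then minimizing $\sum_ef_e+\sum_{v\ne0}c_v\sigma_v$ over the group values gives $h(x)-\|u\|^2/2$.

Given numbers $y_e$ on a set of arcs, define the *load* of a feature and of a group by
$$\beta_j=2\sum_{e\ni j}a_ey_e,\qquad\beta_i=\sum_{e\ni i}a_ey_e^2.$$

**Lemma 2.** *Let $A$ be a set of nodes containing the root and the head of every arc whose tail is in $A$. Suppose we are given:*

1. *positive values $z$ on $A$, with $z_0=1$, for which the arcs inside $A$ give every non-root node of $A$ a load in $[1-\epsilon/4,1+\epsilon/4]$;*
2. *numbers $\hat y_e\ge0$ on the arcs with both ends outside $A$, which give load at least $1$ to each feature outside $A$ and load at most $1$ to each group outside $A$.*

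*Then the output of Theorem 1 can be formed in $O(N)$ operations.*

*Proof.* Put $x_j=z_j/u_j$ for $j\in A$, and $x_j=0$ otherwise. For groups $i\in A$ put $\eta_i=2z_i/w_i$. The loads on $A$ are
$$\beta_i=\|x_{G_i}\|^2/\eta_i^2,\qquad \beta_j=\Big(x_j+\sum_{i:\,j\in G_i}w_ix_j/\eta_i\Big)\Big/u_j.$$
For $i\in A$ set $Y^i_{G_i}=w_ix_{G_i}/\|x_{G_i}\|$, and for $j\in A$ set $\tilde u_j=x_j+(Y\mathbf 1)_j$. Since $\eta_i/\|x_{G_i}\|=\beta_i^{-1/2}$, we have $|\tilde u_j/u_j-1|\le\epsilon$.

A group $i\notin A$ contains no feature of $A$. Set $Y^i_j=2a_e\hat y_eu_j$ for its arcs $e=(j,i)$. Then $\|Y^i\|^2=w_i^2\beta_i\le w_i^2$, and each row $j\notin A$ sums to $\beta_ju_j\ge u_j$. Divide that row by $\beta_j$ and set $\tilde u_j=u_j$. Now (1) holds for $\tilde u$.

Finally, $h(x)=\psi(x,Y)$, and the unconstrained minimum of $\psi(\cdot,Y)$ is $\psi(x,Y)-\frac12\|\tilde u-u\|^2$. This gives the bound on the gap. $\square$

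### 3.3 The Algorithm

Since $N$ is used only as an upper bound, we may assume that it exceeds a constant depending on $c$. Set
$$M=N^2,\quad K=(20NM^2/\epsilon)^2,\quad\Gamma=64M^2K,\quad B=2\Gamma^2,\quad P=B^3.$$
Let $\theta=1/(14000\gamma)$, where $\gamma=N^{o(1)}$, $\gamma\ge1$, is fixed in Section 3.5.

**State.** Each node is *live*, *frozen* or *asleep*. The root is always frozen, and only features can be asleep. A live node has a variable value $\sigma_v$. A frozen node has a fixed number $z_v$ and value $\sigma_v=sz_v$, where $s$ is a common variable.

We regard the frozen nodes as one vertex $o$ with $\sigma_o=s$. Let $W$ consist of $o$ and the live nodes. Some arcs are designated *live*; each has a live end and no sleeping end. With an adjustable coefficient $c_o$, define
$$F(\sigma)=\sum_{e\text{ live}}f_e+\sum_{v\in W}c_v\sigma_v.$$

Put $n_v=\sigma_v$ if $v$ is frozen, and $n_v=1$ otherwise. The *strength* of an arc $e=(j,i)$ is $\rho_e=a_en_j^2/n_i$.

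**Potential.** Add a vertex $*$ with value $1$, and a *guard* arc from $*$ to $o$ with $f_*=\bar s/(8s)$, where $\bar s$ is a stored number. For live $v$, let $d_v$ count all arcs at $v$. Let $d_o$ count the live arcs at $o$. For each of these arcs, let $s_e$ be the value of $s$ when it became a live arc at $o$. The potential is
$$\Phi=F+f_*+\sum_{v\text{ live}}d_v\log\frac{2K}{\sigma_v}+\sum_{e\text{ live at }o}\log\frac{Ps_e}{s}.$$
The *residual* of $v\in W$ is
$$r_v=-\sigma_v\frac{\partial\Phi}{\partial\sigma_v}=d_v-c_v\sigma_v-2\sum_{e\text{ out of }v}f_e+\sum_{e\text{ into }v}f_e,\tag{2}$$
where the sums range over the live arcs and the guard.

Let $H$ be the following undirected multigraph on $W\cup\{*\}$. Each $v\in W$ has $d_v$ unit edges to $*$. Each live arc, and the guard, gives an edge with a positive integer capacity $k_e$ satisfying
$$f_e\le2k_e^2,\qquad k_e\le1+2\sqrt{f_e}.\tag{3}$$
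Write $k(S)$ for the capacity leaving $S\subseteq W$. The state is *stable* if $|r(S)|\le k(S)/200$ for every $S\subseteq W$.

**Steps.** A step takes a nonempty $S\subseteq W$ and a number $U\ge k(S)$ with $|r(S)|\ge6\theta U$. It multiplies the values in $S$ by $1+t$, where $t=\mathrm{sgn}(r(S))\,\theta/U$.

**Freezing.** To freeze a live node $v$, set $z_v=\sigma_v/s$, add $c_vz_v$ to $c_o$, and set $\bar s\leftarrow\max(\bar s,s)$. Each live arc whose ends are now both frozen ceases to be live, and its $f_e/s$ is added to $c_o$. Thus freezing restricts $F$ to the subspace $\sigma_v=sz_v$.

**Algorithm 1.** Initially all groups are live with value $1$, all features are asleep, and no arc is live. Set $z_0=1$, $s=\bar s=1/(4B)$ and $c_o=1/(4s)$. Alternate the following two stages.

*Descent.* Take steps until the state is stable. Freeze each live node at some time when its value is at least $K$, before that value exceeds $2K$.

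*Round.* Apply these rules in order.

1. If $d_o=0$, find the least $s^\dagger\ge s$ at which rule 4 or 5 would apply. If there is none, **stop**. Otherwise set $s=s^\dagger$ and $c_o=1/s$.
2. Set $\bar s\leftarrow\max(\bar s,s)$ and $c_o\leftarrow c_o-1/(4s)$.
3. Every live arc with a frozen head and $\rho_e<1/B$ ceases to be live.
4. Wake every sleeping feature all of whose arcs have $\rho_e\le B$. It becomes live with value $1/B$, and its arcs with $\rho_e\ge1/B$ become live.
5. Every non-live arc with a frozen tail, a live head and $\rho_e\ge1/B$ becomes live.

An arc becomes live at most once. Indeed, it ceases to be live only when its head is frozen, and by then its tail has already woken.

### 3.4 Analysis of the Algorithm

We first show that a step makes progress and that a stable state yields a dual certificate.

**Lemma 3.** *A step decreases $\Phi$ by at least $\theta^2$.*

*Proof.* Let $f^+$ and $f^-$ be the sums of $f_e$ over the arcs leaving and entering $S$, including the guard. The change in $\Phi$ is exactly
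$$-t\,r(S)+t^2f^++\frac{t^2f^-}{1+t}+d(S)\big(t-\log(1+t)\big).$$
By (3), this is at most $-t\,r(S)+4U^2t^2\le-2\theta^2$. $\square$

**Lemma 4.** *In a stable state there are numbers $\hat y_e\ge0$ on the live arcs, equal to zero when $f_e<1/20$, with the following property. Define $\hat c$ by the identity*
$$\sum_{e=(j,i)\text{ live}}a_e(2\hat y_e\sigma'_j-\hat y_e^2\sigma'_i)+\sum_{v\in W}c_v\sigma'_v=\sum_{v\in W}\hat c_v\sigma'_v\tag{4}$$
*in the variables $(\sigma'_v)_{v\in W}$. Then $\hat c_v\sigma_v\ge3d_v/4$ whenever $d_v\ge1$.*

*Proof.* By max-flow min-cut, $H$ has a flow $\phi$ with net outflow $r_v$ at each $v\in W$ that uses at most $1/100$ of each capacity. Orient $\phi_e$ from tail to head.

If every $\hat y_e$ were $y_e$, then (2) would give $\hat c_v\sigma_v=d_v-r_v$, plus $f_*$ when $v=o$. We modify this choice as follows.

- If $f_e\ge1/20$, put $\hat y_e=y_e(1+\phi_e/(2f_e))$. Here $|\phi_e|\le0.07\sqrt{f_e}$ by (3), so $\hat y_e>0$. The modification adds $\phi_e$ at the tail and $-\phi_e-\phi_e^2/(4f_e)$ at the head, and $\phi_e^2/(4f_e)<0.01$.
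- If $f_e<1/20$, put $\hat y_e=0$. Here $k_e=1$, so the modification at each end is within $0.11$ of the outflow along $e$.

The outflows cancel $-r_v$, apart from the flow on the unit edges and the guard. The unit edges carry at most $0.01d_v$. The guard contributes at least $f_*-(1+2\sqrt{f_*})/100>-0.02$. Hence $\hat c_v\sigma_v\ge0.88d_v-0.02$. $\square$

Each arc term in (4) is at most $f_e(\sigma')$. Also, a live group has $\hat c_i\le1$, so its value in a stable state is at least $3/4$.

A *checkpoint* is the start of the algorithm or the end of a round. A superscript $\circ$ refers to the last checkpoint.

**Lemma 5.** *The following hold after every step, freezing and round.*

*(a) $F(\sigma')\ge s'/(4s^\circ)$ for all positive $\sigma'$ on $W$, where $s'=\sigma'_o$.*

*(b) Each logarithm in $\Phi$ is nonnegative, and $\Phi\le M$.*

*(c) $s\ge\bar s/(8M)$. Hence every frozen non-root node has value at least $K/(8M)$.*

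*(d) For live $v$, the load over live arcs satisfies $\sigma_v(\sqrt{\beta_v}-1)^2\le2M$. Every live arc has $f_e\le4K$.*

*Moreover:*

*(e) An arc has $f_e\le1$ when it becomes live, when rule 3 removes it, and when its second end freezes while it is not live.*

*(f) The total number of steps and rounds is $O(N\theta^{-2}\log N)\le M$.*

*Proof.* We use induction over the run. Statements (a) and (b) hold initially. We derive their consequences and then show that they are preserved.

*Bounds on values.* From (a) and (b) we get $0\le F(\sigma)\le M$ and $f_*\le M$. These give (c) and $s\le4Ms^\circ$. A node frozen since the last checkpoint was frozen with value at most $2K$, at a scale $s\ge s^\circ/(8M)$. Consequently, up to the beginning of the next round,
$$\sigma_v\le\Gamma n_v^\circ\quad\text{for every node that is not asleep.}\tag{5}$$

Minimizing $F$ over one live value lowers it by $\sigma_j(\beta_j-1)^2/(2\beta_j)$ for a feature, and by $\sigma_i(\sqrt{\beta_i}-1)^2$ for a group. By (a), these decreases are at most $M$. This proves the first part of (d). For a live end $v$ of a live arc $e$, it gives
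$$f_e\le\sigma_v\beta_v\le(\sqrt{2K}+\sqrt{2M})^2\le4K.$$

*Live arcs at $o$.* Suppose the head $i$ is frozen. When $s_e$ was recorded, $a_e/\sigma_i\le B$. At the last checkpoint $a_e/n_i^\circ\ge1/B$, so (5) gives $\sigma_i\le\Gamma Ba_e$. Hence $s/s_e\le\Gamma B^2$.

Suppose instead that the tail $j$ is frozen. When $s_e$ was recorded, $a_e\sigma_j^2\ge1/B$. Now $a_e\sigma_j^2=f_e\sigma_i\le8K^2$. In both cases,
$$s\le Ps_e/2.\tag{6}$$

*Proof of (e).* An arc made live by rule 4 has $f_e\le2\rho_e/B^2\le1$. An arc removed by rule 3 has $f_e\le4K^2/B<1/20$.

Consider a non-live arc with a frozen tail and a live head. It had strength below $1/B$ at the last checkpoint. By (5), $a_e\sigma_j^2\le\Gamma^2/B=1/2$. So $f_e\le1$ if its head now freezes, or if rule 5 applies without an increase of $s$ in rule 1. If rule 1 does increase $s$, every arc admitted by rule 5 has $\rho_e=1/B$, and again $f_e\le1$.

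Finally, suppose the tail of a non-live arc freezes after its head. In some earlier round, the tail was live and $a_e/n_i<1/B$. By (c), we now have $a_e/\sigma_i\le8M/B$. Thus $f_e\le32MK^2/B\le1$.

*Preservation of (a).* A step does not change the function $F$, and freezing only restricts it.

For a round, use the minorant (4). It is unaffected by rule 3, since the removed arcs have $\hat y_e=0$. After rule 1 we have $\hat c_v\sigma_v\ge3/4$ for all $v\in W$; if $d_o=0$, this is because $\hat c_o=c_o=1/s$. Rule 2 subtracts $1/4$ from $\hat c_os$.

Each feature $j$ woken by rule 4 has an arc with $a_e/\sigma_i\ge N$, and this arc becomes live. To see this when $s$ was not increased, note that some arc of $j$ had strength above $B$ at the last checkpoint, and apply (5). When $s$ was increased, some arc of $j$ with a frozen head has strength exactly $B$. For this arc,
$$f_e(\sigma')-\sigma'_j\ge-\frac{\sigma'_i}{4a_e}\ge-\frac1{4N}\frac{\sigma'_i}{\sigma_i}.$$
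All wakings together therefore subtract at most $1/4$ from any $\hat c_v\sigma_v$. The other new terms are nonnegative, so (a) holds at the new checkpoint.

*Preservation of (b), and proof of (f).* The logarithms remain nonnegative by the freezing rule and (6), since a step at most doubles $s$. Initially $\Phi=O(N\log N)$.

Each step decreases $\Phi$ by at least $\theta^2$. Rule 2 decreases it by at least $1/8$, since it lowers $F$ by $1/4$ and raises $f_*$ by at most $1/8$. The only increases are:

- at most $1/8$ for each freezing;
- $d_j\log(2KB)$ when feature $j$ wakes;
- at most $1$ when an arc becomes live, and $\log P$ when it becomes a live arc at $o$;
- at most $1$ for each use of rule 1, since $c_o\ge0$ when $d_o=0$.

Every use of rule 1, other than the final stop, wakes a feature or makes an arc live. So there are at most $2N$ such uses, and the increases total $O(N\log N)$. This proves (b) and (f). $\square$

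The next lemma shows that a frozen node stays accurate however many scales are processed after it.

**Lemma 6.** *When Algorithm 1 stops, the set $A$ of frozen nodes satisfies the hypotheses of Lemma 2.*

*Proof.* At the stop, $d_o=0$ and no increase of $s$ triggers rule 5. So no arc has a frozen tail and a live head, and $A$ has the required closure property.

Fix a non-root $v\in A$. For an arc $e$ at $v$, let $q_e=f_e/\sigma_v$ if $e$ is live or has both ends frozen, and $q_e=0$ otherwise. The load of $v$ is $\sum_eq_e$ for a group and $2\sum_eq_e$ for a feature. Just before $v$ freezes, Lemma 5(d) shows that the load is within $3\sqrt{2M/K}\le M^2/\sqrt K$ of $1$.

From then on, $\sigma_v\ge K/(8M)$. Each of the three events in Lemma 5(e) changes $q_e$ by at most $8M/K$. Otherwise $q_e$ changes only in a step whose cut is crossed by the live arc $e$. In such a step, $|t|\le\theta/k_e\le\theta\sqrt{2/f_e}$. Since $q_e$ is $a_ey_e$ or $a_ey_e^2$, it changes by at most
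$$3|t|q_e\le5\theta\sqrt{f_e}/\sigma_v\le M/\sqrt K.$$
There are at most $M$ steps, so $q_e$ changes by at most $2M^2/\sqrt K$ in total. The final load is therefore within $5NM^2/\sqrt K=\epsilon/4$ of $1$. This is hypothesis 1.

For hypothesis 2, take $\hat y$ from Lemma 4 and extend it by zero. All live arcs now have both ends outside $A$. Live features have load $1+\hat c_j>1$. Live groups have load $1-\hat c_i\le1-3d_i/(8K)$.

No increase of $s$ triggers rule 4, so each sleeping feature has an arc with a live head and $a_e>B$. Put $\hat y_e=1/(2a_e)$ on one such arc. The feature gets load $1$, and the load of each group $i$ rises by at most $d_i/(4B)$ in total. This fits within the remaining slack. $\square$

### 3.5 Implementation in Almost-Linear Time

We use the deterministic tree cut sparsifier of [3], together with the edge-detection routine from the min-ratio cut data structure of that paper.

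**Lemma 7 ([3]).** *Fix $C$. There are $\gamma(m)=m^{o(1)}$ and a deterministic data structure with the following properties. It handles an undirected graph $H$ of size at most $m$, with capacities $k_e\in[1,m^C]$, under at most $m$ edge insertions, edge deletions and charges, in total time $m\gamma(m)$.*

1. *It explicitly maintains a capacitated tree $T$, with $V(H)\subseteq V(T)$ and hop diameter at most $\gamma(m)$. For all disjoint $S,S'\subseteq V(H)$,*
$$\mathrm{mincut}_H(S,S')\le\mathrm{mincut}_T(S,S')\le\gamma(m)\,\mathrm{mincut}_H(S,S').$$
2. *Each edge of $H$ has an implicit counter, initially zero. Charging a tree edge of capacity $U$ adds $1/U$ to the counter of every edge of $H$ crossing its cut. The structure then reports a set of edges containing every $e$ whose counter is at least $1/k_e$, and resets the counters of the reported edges.*

Parallel edges can be handled by subdividing them and issuing each charge twice. We keep vertices outside $W\cup\{*\}$ as pendant neighbours of $*$ and ignore them. We take $\gamma(\cdot)$ nondecreasing and put $\gamma=\gamma(N^2)$.

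**Lemma 8.** *Algorithm 1 can be implemented in $N^{1+o(1)}$ operations.*

*Proof.* Root $T$ at $*$. For a tree edge $\xi$, let $U_\xi$ be its capacity and $S_\xi$ the set of vertices of $W$ below it. Lemma 7 gives $U_\xi\ge k(S_\xi)$. Every step will use a pair $(S_\xi,U_\xi)$ and then charge $\xi$.

*Refreshing arcs.* An arc owns its edge in $H$, if it has one, and the unit edges it contributes at its ends. To *refresh* the arc, delete and reinsert these edges. If it is live or is the guard, also record $\bar y_e=y_e$ and $k_e=\lceil\sqrt{f_e}\rceil$. Freeze any live end whose value is at least $K$.

Refresh an arc whenever its status or that of an end changes. Refresh the guard at every freezing and round. When an edge of capacity $k$ is reported, refresh its owner if the ratio of its endpoint values has changed by a factor greater than $1+\theta/k$ since its insertion.

Define the *drift* of an edge as the absolute change in the logarithm of that ratio. A step adds at most $2\theta/U_\xi$ to the drift of each crossing edge. After the reports are processed, an edge of capacity $k$ therefore has drift at most $3\theta/k$. This guarantees (3) and the freezing rule.

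A step adds at most $2\theta$ to the capacity-weighted sum of drifts. A refresh caused by a report removes at least $\theta/2$ from that sum. So there are at most four such refreshes per step, amortized. By Lemma 5, the number of operations on $H$ is $m=O(N\gamma^2\log N)\le N^2$, and all capacities are $N^{O(1)}$.

*Approximate residuals.* Let $\tau_e=\bar y_e/y_e$, so that $|\tau_e-1|\le4\theta/k_e$. Define $\bar r$ by replacing $2f_e$ with $2\tau_ef_e$ in the outgoing sum of (2), and $f_e$ with $\tau_e^2f_e$ in the incoming sum. Since $\tau_ef_e=a_e\bar y_e\sigma_j$ and $\tau_e^2f_e=a_e\bar y_e^2\sigma_i$, we have
$$\bar r_v=d_v-\bar c_v\sigma_v,$$
where $\bar c_v$ is unaffected by a step.

An arc crossing a set $S$ contributes at most $24\theta k_e$ to $|\bar r(S)-r(S)|$. An arc inside $S$ contributes $f_e(\tau_e-1)^2\le32\theta^2$, and there are at most $d(S)$ such arcs. Hence
$$|\bar r(S)-r(S)|\le24\theta\,k(S).\tag{7}$$

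*Maintaining the sums.* Give each tree edge a multiplier. Represent $\sigma_v$ as a private factor times the product of the multipliers on its root path. Each tree node stores the sums of $d_v$ and of $\bar c_v\sigma_v$ over its subtree, the second divided by its own root-path product. A step, a vertex update, or an evaluation of $\sigma_v$ or $\bar r(S_\xi)$ then touches one root path.

When $T$ changes, let $X$ consist of the new nodes and the old root paths of the endpoints of all changed edges. The subtrees hanging from $X$ are unchanged. For each node of $X$, compute its root-path product, taking $1$ for a new node. By subtraction, also compute the sums contributed by that node and its hanging subtrees. Choose multipliers on the new tree over $X$ that preserve these products, and recompute the sums bottom-up. This costs $O(\gamma)$ per tree change.

*Finding a step.* Keep a queue of marked tree edges, initially containing all of them. Mark every edge touched by a step, a vertex update or a tree change, and the root paths of the ends of every refreshed arc.

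Repeatedly remove an edge $\xi$ from the queue. If $|\bar r(S_\xi)|>30\theta U_\xi$, take a step on it. By (7), the step is valid, and $r(S_\xi)$ has the same sign as $\bar r(S_\xi)$.

Suppose the queue is empty, and consider $\xi$ with $S_\xi\ne\emptyset$. Since its last inspection, all values in $S_\xi$ have been multiplied by a common factor. Any vertex of $S_\xi$ has an edge to $*$ that was not refreshed in that period, so the factor lies in $[e^{-6\theta},e^{6\theta}]$. At the inspection,
$$\Big|\sum_{v\in S_\xi}\bar c_v\sigma_v\Big|\le d(S_\xi)+30\theta U_\xi\le2U_\xi.$$
Thus we now have $|\bar r(S_\xi)|\le44\theta U_\xi$, and (7) gives $|r(S_\xi)|\le68\theta U_\xi$.

Routing $r$ to $*$ in $T$ therefore has congestion at most $68\theta$. By Lemma 7, every $S\subseteq W$ satisfies $|r(S)|\le68\theta\gamma\,k(S)\le k(S)/200$. So the state is stable.

*Rounds.* For fixed node statuses, each condition in rules 3–5 is a threshold on $s$. For each sleeping feature, store the number of its live heads with $a_e>B$ and the maximum of $a_e/(Bz_i)$ over its frozen heads. Update these when a head freezes. Heaps then implement all the rules with $O(\log N)$ operations per round and per change of an arc or of one of its ends.

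The total cost is $m\gamma^{O(1)}\log N=N^{1+o(1)}$. $\square$

**Proof of Theorem 1.** Run Algorithm 1. The flow of Lemma 4 is needed explicitly only at the stop. Round each $r_v$ to a multiple of $10^{-3}$. Every vertex of $W$ has an edge to $*$, so the rounded demands can be routed with congestion $0.006$.

After scaling by $1000$, this is one maximum flow problem with polynomially bounded integer capacities. It can be solved deterministically in $N^{1+o(1)}$ time [4]. Routing the rounding errors directly to $*$ keeps the congestion below $1/100$. Lemmas 6, 2 and 8 now give the theorem. $\square$

### 3.6 Identifying the Zero Groups

Let $\lambda_j^*=\sup\{\lambda>0:\pi_\lambda(u)_j>0\}$ be the parameter value at which feature $j$ leaves the support.

**Theorem 2.** *Let $x$ be the output of Theorem 1.*

*(i) If $\lambda<(1-\epsilon)\lambda_j^*$, then $x_j>0$. If $\lambda>(1+\epsilon)\lambda_j^*$, then $x_j=0$. Outside these $p$ windows, $x$ has exactly the zero entries and zero groups of $\pi_\lambda(u)$.*

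*(ii) Fix $b\ge1$, let $\delta=N^{-b}$, and suppose that $\lambda_0$ and all $u_j,w_i$ lie in $[2^{-N^b},2^{N^b}]$. Take $\epsilon=N^{-c}$, with $c$ large enough in terms of $b$. For all $\lambda\in[\lambda_0,2\lambda_0]$ outside a set of measure at most $\delta\lambda_0$,*
$$|x_j-\pi_\lambda(u)_j|\le\delta\,\pi_\lambda(u)_j\quad\text{for every }j.$$

*Proof.* Lemma 1 gives $\pi_\lambda((1-\epsilon)u)\le x\le\pi_\lambda((1+\epsilon)u)$. Together with $\pi_\lambda(u)=\lambda\pi_1(u/\lambda)$, this proves (i).

For (ii), put $t=-\log\lambda$, $t_j=-\log\lambda_j^*$ and $X(t)=\pi_1(e^tu)$. The function $X$ is nondecreasing, and
$$X(t-2\epsilon)\le x/\lambda\le X(t+2\epsilon).\tag{8}$$

We first bound the nonzero outputs from below. Each of the at most $M$ steps at most doubles $s$. Each of the at most $2N$ uses of rule 1 multiplies $\max(s,1)$ by at most $\max_e\max(a_e,1/a_e)$, because frozen non-root values are at least $1$. A node frozen at scale $s$ has $z_v\ge1/s$.

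It follows that there is $D=O(N^{b+1})$ such that, for parameters within a constant factor of $\lambda_0$, every nonzero $x_j/\lambda$ is at least $e^{-D}$ and $X\le e^D\mathbf 1$. Applying (8) at $t-2\epsilon$ shows that $X_j(t)\ge e^{-D}$ for $t>t_j+4\epsilon$ in this range.

Let $I$ be the interval of $t$ corresponding to $[\lambda_0,2\lambda_0]$. For $t<t_j-2\epsilon$, both $x_j$ and $X_j(t)$ vanish. On the other side, telescoping gives
$$\int_{I\cap(t_j+6\epsilon,\infty)}\log\frac{X_j(t+2\epsilon)}{X_j(t-2\epsilon)}\,dt\le8\epsilon D.$$
The integrand is nonnegative, so it exceeds $\delta/2$ on a set of measure at most $16\epsilon D/\delta$. Wherever it is at most $\delta/2$, (8) gives relative error at most $e^{\delta/2}-1\le\delta$.

The exceptional values of $t$ thus have total measure at most $p(8\epsilon+16\epsilon D/\delta)$. For large enough $c$ this is at most $\delta/2$, which corresponds to measure at most $\delta\lambda_0$ in $\lambda$. $\square$

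## 4 Conclusion

We have shown that the overlapping group Lasso proximal operator and its dual can be solved exactly, for an entrywise inverse-polynomial perturbation of the input, in almost-linear time. This yields both a small duality gap and the sparsity pattern, however small the nonzero entries are. The result is theoretical: it counts exact real operations, and the $N^{o(1)}$ factor inherited from the dynamic graph structure is large. A practical algorithm with the same guarantee, and an analysis in finite precision, remain open.
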